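\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assume}{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ropt}{\rho^\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Convergence Rates for Quadratic Optimization\\ over Coupling Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
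Tran and Soh introduced a Sum-of-Squares (SOS) type hierarchy for minimizing a quadratic functional over the couplings of given probability measures. They proved that it converges, without a rate. We show that the error at level $r$ is at most $CR^2\min\{1/r,\,k/r^2\}$, where $k$ is the rank of the concave part of the cost, $R$ is its size, and $C$ is an absolute constant. The marginals need not be regular or compactly supported. The bound is optimal up to the constant for every $k\ge2$ and every $r$.

In particular, the hierarchy converges at rate $O(r^{-2})$ for every polynomial cost, provided the marginals have the corresponding moments. This includes the quadratic Gromov--Wasserstein problem in Euclidean space. We show that even for this problem no exponent larger than $2$ is valid in all dimensions. We also obtain rates faster than $1/r$ for all sufficiently smooth costs on bounded sets. The main tool is a polynomial partition of unity on the simplex, modeled on quantum mean estimation, whose error has an SOS certificate of degree independent of the number of variables.
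\end{abstract}

\section{Introduction}

This paper concerns the accuracy of convex relaxations for quadratic problems whose unknown is a coupling. Let $\mu_j$ be a probability measure on a Borel set $\cX_j\subseteq\RR^{n_j}$, for $j\in[m]$. Put $\cX=\cX_1\times\cdots\times\cX_m\subseteq\RR^n$, and let $\Pi$ be the set of probability measures on $\cX$ with marginals $\mu_1,\ldots,\mu_m$. The problem is
\begin{equation}\label{eq:problem}
\ropt:=\inf_{\pi\in\Pi}\int_{\cX^2}c(\bx,\bx')\,d\pi(\bx)\,d\pi(\bx').
\end{equation}
Only the symmetric part of the cost $c$ matters, so we take $c$ to be symmetric.

\subsection{The hierarchy}

Tran and Soh \cite{TS} relax \eqref{eq:problem} by replacing $\pi^{\otimes 2r}$ with a member of the set $\Pi_r$ of probability measures $\bP$ on $\cX^{2r}$ that have the following properties.
\begin{itemize}
\item[(Sym)] The points $\bx_1,\ldots,\bx_{2r}$ are exchangeable under $\bP$.
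\item[(Mar)] For each $j\in[m]$, the $\cX_j$-component of $\bx_1$ has law $\mu_j$ and is independent of $(\bx_2,\ldots,\bx_{2r})$.
\item[(PSD)] $\int f\otimes f\otimes g\,d\bP\ge0$ for all $0\le t\le r$ and all bounded Borel functions $f:\cX^{r-t}\to\RR$ and $g:\cX^{2t}\to\RR_+$.
\end{itemize}
The value of the $r$-th relaxation is
\[
\rho^{(r)}:=\inf_{\bP\in\Pi_r}c(\bP),\qquad c(\bP):=\int c(\bx_1,\bx_2)\,d\bP .
\]
One has $\rho^{(r)}\le\rho^{(r+1)}\le\ropt$. The main theorem of \cite{TS} states that $\rho^{(r)}\to\ropt$ when $c$ is continuous and satisfies a tightness condition. It does not say how large $r$ must be to reach a given accuracy.

\subsection{Rates of convergence}

Call a Borel map $f$ from $\cX$ to a separable real Hilbert space \emph{dominated} if
\[
|f(\bx)|\le b_1(\bx^{(1)})+\cdots+b_m(\bx^{(m)})
\]
for some $\mu_j$-integrable Borel functions $b_j:\cX_j\to\RR_+$. Here $\bx^{(j)}$ is the $\cX_j$-component of $\bx$. Let $\|f\|_*$ be the infimum of $\sum_j\int b_j\,d\mu_j$ over all such bounds. In particular $\|f\|_*\le\sup|f|$. We consider costs that split into a linear, a convex and a concave part:
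\begin{equation}\label{eq:split}
c(\bx,\bx')=c_0(\bx)+c_0(\bx')+\langle\psi(\bx),\psi(\bx')\rangle-\langle\phi(\bx),\phi(\bx')\rangle ,
\end{equation}
where $c_0,\psi,\phi$ are dominated and $\phi$ takes values in a space of dimension $k\le\infty$.

Our first contribution (Theorem~\ref{thm:main}) is the bound
\begin{equation}\label{eq:rate}
\ropt-\rho^{(r)}\le C\,\|\phi\|_*^2\,\min\Bigl\{\frac1r,\frac{k}{r^2}\Bigr\},
\end{equation}
with an absolute constant $C$. Our second contribution (Theorem~\ref{thm:smooth}) is a rate for costs of smoothness $\alpha>n/2$ on a cube. It is $r^{-\min\{2,\,1/2+\alpha/n\}}$, with a logarithmic loss when $\alpha=3n/2$. Our third contribution consists of two lower bounds. Theorem~\ref{thm:lowerk} shows that \eqref{eq:rate} is optimal in $k$ and $r$ simultaneously. Theorem~\ref{thm:lowergw} gives, for each $\delta>0$, one compactly supported Gromov--Wasserstein instance whose error is at least a constant times $r^{-2-\delta}$ at every level.

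The dimension of that instance grows as $\delta\to0$, and we do not determine the optimal exponent in a fixed dimension. We also do not prove that the rates in Theorem~\ref{thm:smooth} are optimal. All our results concern $\rho^{(r)}$, and not the further truncation to finitely many moments described in \cite{TS}.

\subsection{Examples}\label{sec:examples}

{\bf Polynomial costs.} Suppose $c$ has degree at most $D$ in each of $\bx$ and $\bx'$, and the marginals have finite moments of order $D$. Polynomials of degree at most $D$ are then dominated. Diagonalizing the coefficient matrix of $c$ gives \eqref{eq:split}, with $k$ the number of negative eigenvalues. Hence $\ropt-\rho^{(r)}=O(r^{-2})$.

{\bf Gromov--Wasserstein.} Let $m=2$, $\bx=(\by,\bz)$, and
\begin{equation}\label{eq:gw}
c(\bx,\bx')=\bigl(|\by-\by'|^2-|\bz-\bz'|^2\bigr)^2 .
\end{equation}
Suppose the marginals have finite fourth moments. Translate them to have mean zero, and put $\sigma_j^2=\int|\cdot|^2d\mu_j$. Expanding the square and using (Mar) and (Sym), we get for every $\bP\in\Pi_r$
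\[
c(\bP)=\mathrm{const}-\int\Bigl(2|\by|^2|\bz|^2+2|\by'|^2|\bz'|^2+8\langle\by\bz^\top,\by'\bz'^\top\rangle\Bigr)d\bP ,
\]
where the constant depends only on the marginals. Indeed, terms such as $|\by|^2\langle\bz,\bz'\rangle$ integrate to zero because $\bz'$ is centered and independent of $(\by,\bz)$. For product measures this is the decomposition used in \cite{ZGMS}. We may therefore take $\phi=\sqrt8\,\by\bz^\top$. The inequality $2|\by||\bz|\le\lambda|\by|^2+|\bz|^2/\lambda$ gives $\|\phi\|_*\le\sqrt8\,\sigma_1\sigma_2$, so
\[
\ropt-\rho^{(r)}\le 8C\,\sigma_1^2\sigma_2^2\,\min\Bigl\{\frac1r,\frac{n_1n_2}{r^2}\Bigr\}.
\]

{\bf Bounded costs of finite rank.} If $c$ is a bounded Borel kernel of rank $k$, then \eqref{eq:rate} and Lemma~\ref{lem:john} give $\ropt-\rho^{(r)}\le C\|c\|_\infty k^{3/2}/r^2$. This covers every instance with finite supports, uniformly in the weights of the marginals.

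\subsection{Related work}

{\bf Rates for the moment--SOS hierarchy.} For finitely supported marginals, $\Pi_r$ is a Schm\"udgen-type relaxation, and rates for the Gromov--Wasserstein case were proved in \cite{TNS}. Polynomial kernels give the rate $O(r^{-2})$ on the sphere \cite{FF} and on the ball and simplex \cite{Slot}. For a fixed compact semialgebraic set, the worst-case order $\log^2r/r^2$ of the Schm\"udgen hierarchy was announced in \cite{Betal}. The faster order $r^{-4}$ is available on tori and under constraint qualifications; see \cite{Betal,ZG}. The constants in these results depend on the constraint system. They therefore give no rate for general marginals, where there are infinitely many variables and constraints.

{\bf Conditioning and de Finetti theorems.} The term $1/r$ in \eqref{eq:rate} comes from conditioning on sampled points. This is a standard idea in SOS rounding \cite{BRS} and in de Finetti theorems with linear constraints \cite{BBFS,ZKSP}. Without (PSD), no better rate is possible. To see this, let both marginals be uniform on $\{\pm1\}$ and let $c=yzy'z'$, so that $\ropt=0$. Take the $y_i$ independent and uniform, and independently take $(y_iz_i)_{i\le2r}$ uniform among the sign sequences of sum zero. Then (Sym) and (Mar) hold, and the objective equals $-1/(2r-1)$. We exploit (PSD) by reweighting with SOS polynomials, as in \cite{BKS}. Localizing only the concave directions of a quadratic program is an idea found in \cite{Vav}.

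{\bf Quantum mean estimation.} Cornelissen, Hamoudi and Jerbi \cite{CHJ} showed that $r$ quantum queries estimate a $k$-dimensional mean with squared error $\min\{1/r,k/r^2\}$, up to logarithmic factors; see also \cite{Tang}. Our reweighting polynomials imitate their algorithm, which Fourier transforms a linear phase as in \cite{Jor}. Cutting a random variable into slices is also a device from this literature \cite{Hei,Mon}, and a link between quantum queries and SOS degree appears in \cite{KLW}. Here we need a mean square bound with no logarithmic loss, together with a low-degree SOS certificate of that bound. We construct both directly and use no result about quantum algorithms.

\subsection*{Notation}
We write $\pi(f)=\int f\,d\pi$, and $|\cdot|$ denotes a Euclidean, Frobenius or Hilbert norm. The total variation norm is $\|\cdot\|_1$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They are absolute unless stated otherwise.

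\section{Background on SOS certificates}\label{sec:background}

Let $t=(t_1,\ldots,t_N)$ be real variables. The truncated preordering $\cT_D$ of the simplex consists of the finite sums of polynomials
\[
t^\gamma\sigma(t)^2\qquad\text{and}\qquad(t_1+\cdots+t_N-1)\,p(t),
\]
each of degree at most $D$, where $t^\gamma$ is a monomial and $\sigma,p\in\RR[t]$. Write $p\preceq_Dq$ if $q-p\in\cT_D$. If $Z$ is a vector of polynomials with complex coefficients, then $|Z|^2$ is a real sum of squares. We use the following facts.

\begin{itemize}
\item[(F1)] If $0\preceq_Dp\preceq_Dp'$ and $0\preceq_{D'}q\preceq_{D'}q'$, then $0\preceq_{D+D'}pq\preceq_{D+D'}p'q'$.
\item[(F2)] For weights $w_i>0$, the polynomial $(\sum_iw_i^{-1})\sum_iw_i|Z_i|^2-|\sum_iZ_i|^2$ is a sum of squares. This is Lagrange's identity.
\item[(F3)] A polynomial $p$ of degree at most $2D$ that is nonnegative on $[0,1]$ equals $\sigma_0+x(1-x)\sigma_1$, with sums of squares $\sigma_0,\sigma_1$ and both terms of degree at most $2D$ (Markov--Luk\'acs; see \cite{Sch}). Hence $p(\sum_a\theta_at_a)\in\cT_{2D}$ whenever all $\theta_a\in[0,1]$.
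\item[(F4)] The integral of an integrable map into a finite-dimensional space is a finite nonnegative combination of values of the map (Richter; see \cite{Sch}). In particular, the relation $\preceq_D$ may be integrated over a parameter.
\item[(F5)] Let $\xi_1,\ldots,\xi_N$ be vectors of norm at most $1$. For $I\subseteq[N]$ put $t_I=\sum_{a\in I}t_a$ and $u_I=\sum_{a\in I}t_a\xi_a$. Then $|u_I|^2\preceq_2t_I\preceq_21$. Indeed, modulo $\sum_at_a-1$,
\[
t_I-|u_I|^2=t_I\,t_{[N]\setminus I}+\sum_{a,b\in I}t_at_b\bigl(1-\langle\xi_a,\xi_b\rangle\bigr).
\]
\end{itemize}

We also use two classical inequalities \cite{BE} for a polynomial $p$ of degree at most $D$ with $|p|\le1$ on $[-1,1]$. Markov's inequality gives $|p'|\le D^2$ on $[-1,1]$. Bernstein's growth inequality gives $|p(\zeta)|\le(|\zeta|+\sqrt{1+|\zeta|^2})^D\le e^{D|\zeta|}$ for complex $\zeta$.

\section{Rounding and reweighting feasible measures}\label{sec:reweight}

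In this section we explain how the cones $\cT_D$ act on the feasible sets $\Pi_r$. Fix $\bP\in\Pi_r$, and let $\pi_\bP\in\Pi$ be the law of $\bx_1$.

{\bf Integrability.} Choose one component from each of $\bx_1,\ldots,\bx_{2r}$. By (Sym) and (Mar), these components are independent. Thus for dominated $f_1,\ldots,f_{2r}$,
\begin{equation}\label{eq:integrable}
\int\prod_i|f_i(\bx_i)|\,d\bP\le\prod_i\|f_i\|_* .
\end{equation}
By truncation and dominated convergence, (PSD) extends to $f$ and $g\ge0$ whose absolute values are bounded by finite sums of tensor products of dominated functions.

{\bf Variance and rounding.} For dominated $f$, put $[f]_\bP^2=\int\langle f(\bx_1),f(\bx_2)\rangle\,d\bP$. Applying (PSD) to each coordinate of $f$ shows that this is nonnegative, so $[\,\cdot\,]_\bP$ is a seminorm. Define
\[
\Var_\bP(f):=[f]_\bP^2-|\pi_\bP(f)|^2=\min_v\,[f-v]_\bP^2 ,
\]
where $v$ ranges over constant vectors. Then $0\le\Var_\bP(f)\le\|f\|_*^2$, and $\Var_\bP(f)$ is concave in $\bP$. For a cost of the form \eqref{eq:split},
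\begin{equation}\label{eq:round}
\ropt\le c(\pi_\bP\otimes\pi_\bP)=c(\bP)-\Var_\bP(\psi)+\Var_\bP(\phi)\le c(\bP)+\Var_\bP(\phi).
\end{equation}
It therefore suffices to split $\bP$ into feasible measures under which $\phi$ has small variance.

{\bf Reweighting.} Let $h_1,\ldots,h_N\ge0$ be Borel functions on $\cX$ such that
\begin{equation}\label{eq:h}
\sum_ah_a(\bx)=\sum_jb_j(\bx^{(j)}),\qquad b_j\ge0,\qquad\sum_j\int b_j\,d\mu_j=1 .
\end{equation}
Let $1\le s\le r$ and $q=2(r-s)$. For a monomial $W=t_{a_1}\cdots t_{a_e}$ with $e\le2s$, define a measure $\bP^W$ on $\cX^q$ by
\[
\int F\,d\bP^W=\int F(\bx_1,\ldots,\bx_q)\,h_{a_1}(\bx_{q+1})\cdots h_{a_e}(\bx_{q+e})\,d\bP .
\]
This is well defined by (Sym). Extend it linearly in $W$, and let $\cL(W)$ be the total mass of $\bP^W$. The number $\cL(W)$ does not depend on the choice of $s$. So $\cL$ is a linear functional on the polynomials of degree at most $2r$, with $\cL(1)=1$.

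\begin{lemma}\label{lem:reweight}
The functional $\cL$ is nonnegative on $\cT_{2r}$. If $s<r$ and $W\in\cT_{2s}$, then $\bP^W$ equals $\cL(W)$ times an element of $\Pi_{r-s}$.
\end{lemma}

\begin{proof}
By \eqref{eq:h}, (Sym) and (Mar), we have $\bP^W=0$ when $W$ is a multiple of $\sum_at_a-1$. By convexity it remains to treat $W=t^\gamma\sigma^2$. Let $\widehat\sigma$ be the function of $\deg\sigma$ points obtained by replacing each monomial of $\sigma$ with the corresponding tensor product of the $h_a$, padded with factors $1$. Let $h^{\otimes\gamma}\ge0$ be the tensor product corresponding to $t^\gamma$. For $f$ and $g\ge0$ as in (PSD) at level $r-s$, (Sym) gives
\[
\int f\otimes f\otimes g\,d\bP^W=\int(f\otimes\widehat\sigma)\otimes(f\otimes\widehat\sigma)\otimes(g\otimes h^{\otimes\gamma}\otimes1)\,d\bP\ge0 .
\]
Hence $\bP^W$ satisfies (PSD). Taking $f$ to have no arguments shows that $\bP^W$ is a nonnegative measure. For $s=r$, this is the first claim. For $s<r$, the properties (Sym) and (Mar) pass to the normalization of $\bP^W$, because the weight involves only points after the first $q$.
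\end{proof}

\section{Convergence rate of the hierarchy}

\subsection{Main convergence result}

\begin{assume}[Splitting]\label{ass:split}
The cost has the form \eqref{eq:split}, where $c_0,\psi,\phi$ are dominated and $\phi$ takes values in a Hilbert space of dimension $1\le k\le\infty$.
\end{assume}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumption~\ref{ass:split}, for every $r\ge1$,
\[
0\le\ropt-\rho^{(r)}\le C\,\|\phi\|_*^2\,\min\Bigl\{\frac1r,\frac k{r^2}\Bigr\}.
\]
\end{theorem}

{\em Remark.} Theorem~\ref{thm:main} implies the convergence theorem of \cite{TS}. Under the continuity and tightness assumptions made there, $c$ can be approximated in $L^1(\bP)$, uniformly over all feasible $\bP$ at all levels, by symmetric step functions on finite product partitions. Such step functions satisfy Assumption~\ref{ass:split}.

For smooth costs, applying the same argument at several scales gives the following. Here $C^\alpha$ denotes the H\"older space of order $\alpha$.

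\begin{theorem}\label{thm:smooth}
Suppose $\cX\subseteq[-1,1]^n$ and $c\in C^\alpha([-1,1]^{2n})$ with $\alpha>n/2$. Then for all marginals and all $r\ge2$,
\[
\ropt-\rho^{(r)}\le C_{n,\alpha}\|c\|_{C^\alpha}\cdot
\begin{cases}
r^{-1/2-\alpha/n},&\alpha<3n/2,\\
r^{-2}\log^3r,&\alpha=3n/2,\\
r^{-2},&\alpha>3n/2.
\end{cases}
\]
\end{theorem}

{\bf Summary of proof of Theorem~\ref{thm:main}.} There are three steps.
\begin{itemize}
\item {\bf Step 1.} We construct univariate polynomials that are bounded on $[0,1]$ and behave like $e^{\ii\nu x}$ near $0$.
\item {\bf Step 2.} We multiply these polynomials and take a Fourier transform. This yields a partition of unity in $\cT_D$ that localizes a linear map from the simplex to $\RR^k$ with certified squared error $O(k/D^2)$.
\item {\bf Step 3.} We discretize $\phi$, reweight a feasible measure by this partition of unity, and apply \eqref{eq:round}. The error in Step~2 does not depend on the number of variables, so the discretization can be arbitrarily fine.
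\end{itemize}

\subsection{Step 1: Polynomial phases}

\begin{lemma}\label{lem:phase}
Let $\nu,q$ be positive integers with $q^4\le\nu$. There is a complex polynomial $p$ of degree at most $46\nu/q$ such that, for $x\in[0,1]$,
\[
0\le1-|p(x)|^2\le4q^2x+8/\nu,\qquad|p'(x)-\ii\nu p(x)|\le5q^2 .
\]
\end{lemma}

\begin{proof}
We multiply a Taylor polynomial of $e^{\ii\nu x}$ by a polynomial cutoff. Let $S$ be the polynomial of degree $q-1$ defined by
\[
S(\sin^2\vartheta)=\frac{\sin^2(q\vartheta)}{q^2\sin^2\vartheta}.
\]
Then $S(0)=1$. On $[0,1]$ we have $0\le S\le1$ and $xS(x)\le q^{-2}$, and Markov's inequality gives $|S'|\le q^2$.

Put $M=\lceil22\nu/q^2\rceil$. Consider the Bernstein polynomial $B(y)=\EE\,(\mathrm{Bin}(2M,y)/M-1)_+$. It has degree at most $2M$, with $B(0)=0$ and $B(1)=1$. For $y\in[0,1]$,
\[
0\le B'(y)=2\Pr\bigl(\mathrm{Bin}(2M-1,y)\ge M\bigr)\le\min\Bigl\{2,\ 2\tbinom{2M-1}{M}y^M\Bigr\}\le\min\{2,(4y)^M\}.
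\]
Hence $\chi=B\circ S$ satisfies $\chi(0)=1$ and, on $[0,1]$,
\begin{equation}\label{eq:chi}
0\le\chi\le\min\{1,(4S)^M\},\qquad|\chi'|\le q^2\min\{2,(4S)^M\}.
\end{equation}

Let $E(x)=\sum_{l=0}^M(\ii\nu x)^l/l!$ and $R(x)=(\nu x)^M/M!$. Then $|E-e^{\ii\nu x}|\le2R$ and $|E'-\ii\nu E|=\nu R$. Since $8e<22$ and $M\ge22\sqrt\nu$,
\begin{equation}\label{eq:R}
(4S)^MR\le\Bigl(\frac{4e\nu}{q^2M}\Bigr)^M\le2^{-M}\le\frac1\nu .
\end{equation}

Set $p=\chi E/(1+2/\nu)$. Its degree is at most $2Mq\le46\nu/q$. By \eqref{eq:chi} and \eqref{eq:R}, $|\chi E|$ differs from $\chi$ by at most $2/\nu$. Therefore
\[
0\le1-|p|\le1-\chi+4/\nu\le2q^2x+4/\nu ,
\]
which gives the first claim. For the second,
\[
|p'-\ii\nu p|\le|\chi'|(1+2R)+\nu\chi R\le2q^2+2q^2/\nu+1\le5q^2 .\qedhere
\]
\end{proof}

\subsection{Step 2: A certified partition of unity}

Fix $\xi_1,\ldots,\xi_N$ in the unit ball of $\RR^k$, and put $u(t)=\sum_at_a\xi_a$. An \emph{estimator of degree $D$ and error $\eps$} is a finite family of pairs $(W_i,v_i)\in\cT_D\times\RR^k$ such that
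\[
\sum_iW_i=1\qquad\text{and}\qquad\sum_iW_i\,|u-v_i|^2\preceq_{D+2}\eps .
\]
One may think of $W_i(t)$ as the probability of reporting $v_i$ as an estimate of $u(t)$. We first construct a family whose weights sum to at least $7/8$.

\begin{lemma}\label{lem:partial}
There are absolute constants $\nu_0\in\mathbb N$ and $C_1$ such that, for each integer $\nu\ge\nu_0$, some finite family $(W_i,v_i)\in\cT_{370\nu}\times\RR^k$ satisfies
\[
0\preceq1-\sum_iW_i\preceq\frac18,\qquad\sum_iW_i\,|u-v_i|^2\preceq\frac{C_1k}{\nu^2},
\]
where $\preceq$ stands for $\preceq_{370\nu}$.
\end{lemma}

\begin{proof}
Let $\omega\sim\mathcal N(0,\varsigma^2I_k)$, where the absolute constant $\varsigma\in(0,1]$ is chosen below. Let $\EE$ denote expectation over $\omega$. We build a polynomial substitute $U$ for $e^{\ii\nu\langle\omega,u(t)\rangle}$.

Let $J=\lfloor\frac14\log_2\nu\rfloor$. For $0\le j<J$, let $p_j$ be given by Lemma~\ref{lem:phase} with $q=2^j$. For each index $\iota=(j,\pm)$, put
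\[
x_\iota=\sum_at_a\min\bigl\{1,(\pm\langle\omega,\xi_a\rangle-j)_+\bigr\},\qquad
I_\iota=\{a:\ j<\pm\langle\omega,\xi_a\rangle<j+1\}.
\]
Also put $I_\infty=\{a:|\langle\omega,\xi_a\rangle|>J\}$. Define
\[
U_{(j,+)}=p_j(x_{(j,+)}),\qquad U_{(j,-)}=\overline{p_j(x_{(j,-)})},\qquad U=\prod_\iota U_\iota .
\]
These are polynomials in $t$ whose coefficients are bounded Lipschitz functions of $\omega$. The degree bounds $46\nu/2^j$ of the factors sum to at most $184\nu$. Consequently every certificate below has degree at most $368\nu+2$.

[Total weight]: By (F3), $0\preceq|U_\iota|^2\preceq1$, in degree at most $92\nu/2^j$. By (F1), every subproduct of $|U|^2$ also lies between $0$ and $1$. After ordering the indices, we have the identity
\[
\sum_\iota(1-|U_\iota|^2)-(1-|U|^2)=\sum_\iota(1-|U_\iota|^2)\Bigl(1-\prod_{\iota'<\iota}|U_{\iota'}|^2\Bigr).
\]
Together with Lemma~\ref{lem:phase} and (F3), it gives
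\[
0\preceq1-|U|^2\preceq\sum_\iota\bigl(4^{j+1}x_\iota+8/\nu\bigr).
\]
For a standard normal variable $Z$ we have $\EE(\varsigma Z-j)_+\le\varsigma e^{-j^2/2}$. Hence $\EE x_\iota\preceq\varsigma e^{-j^2/2}$, and (F4) yields
\begin{equation}\label{eq:weight}
0\preceq1-\EE|U|^2\preceq8\varsigma\sum_{j\ge0}4^je^{-j^2/2}+\frac{16J}\nu\le\frac18 ,
\end{equation}
once $\varsigma$ is small enough and $\nu_0$ is large enough.

[Gradient]: Let $\nabla$ be the gradient in $\omega$, and use the notation of (F5). For almost every $\omega$,
\[
\nabla x_\iota=\pm u_{I_\iota},\qquad u=u_{I_\infty}+\sum_\iota u_{I_\iota}.
\]
For both signs, it follows that $\nabla U_\iota=(\ii\nu U_\iota+e_\iota)\,u_{I_\iota}$, where $|e_\iota|^2=|p_j'-\ii\nu p_j|^2(x_\iota)$. By (F3), $|e_\iota|^2\preceq25\cdot16^j$, in degree at most $92\nu/2^j$. The product rule gives
\[
\nabla U-\ii\nu uU=-\ii\nu\,u_{I_\infty}U+\sum_\iota u_{I_\iota}\,e_\iota\prod_{\iota'\ne\iota}U_{\iota'} .
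\]
Apply (F2) to the two terms on the right, and then to the sum with weights $2^j$, noting that $\sum_\iota2^{-j}\le4$. With (F1) and (F5), we obtain
\[
|\nabla U-\ii\nu uU|^2\preceq2\nu^2t_{I_\infty}+200\sum_\iota32^j\,t_{I_\iota}.
\]
Gaussian tail bounds give $\EE t_{I_\iota}\preceq e^{-j^2/2}$ and $\EE t_{I_\infty}\preceq2e^{-J^2/2}$. The quantity $\nu^2e^{-J^2/2}$ is bounded in $\nu$. Therefore
\begin{equation}\label{eq:grad}
\EE\,|\nabla U-\ii\nu uU|^2\preceq C .
\end{equation}

[Fourier transform]: Let $G>0$ be the square root of the density of $\omega$, so that $\int|\nabla G|^2d\omega=k/(4\varsigma^2)$. For $v\in\RR^k$, define the polynomial
\[
A_v(t)=\Bigl(\frac{\nu}{2\pi}\Bigr)^{k/2}\int G(\omega)\,U(\omega,t)\,e^{-\ii\nu\langle\omega,v\rangle}\,d\omega .
\]
The coefficients of $GU$ belong to the Sobolev space $H^1(\RR^k)$. Plancherel's theorem, applied for each $t\in\RR^N$, gives the polynomial identities $\int|A_v|^2dv=\EE|U|^2$ and
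\[
\int|A_v|^2\,|u-v|^2\,dv=\frac1{\nu^2}\int\bigl|U\nabla G+G(\nabla U-\ii\nu uU)\bigr|^2d\omega .
\]
By (F2), (F4), \eqref{eq:grad} and $|U|^2\preceq1$, the right side is $\preceq2\nu^{-2}\bigl(k/(4\varsigma^2)+C\bigr)$.

Finally, apply (F4) to the map $v\mapsto(|A_v|^2,|A_v|^2|u-v|^2)$. It replaces both integrals by sums over the same finite set of points $v_i$, with $W_i$ a nonnegative multiple of $|A_{v_i}|^2$. Together with \eqref{eq:weight}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:estimator}
For every $D\ge1$ there is an estimator of degree $D$ and error $C\min\{1/D,\,k/D^2\}$, where $C$ is absolute.
\end{theorem}

\begin{proof}
For the first bound, take $W=t_{a_1}\cdots t_{a_D}$ and $v=(\xi_{a_1}+\cdots+\xi_{a_D})/D$ for all tuples in $[N]^D$. Add the pair $(1-(\sum_at_a)^D,\,0)$. On the simplex, the formula for the variance of a sample mean gives
\[
\sum W|u-v|^2=\frac1D\Bigl(\sum_at_a|\xi_a|^2-|u|^2\Bigr).
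\]
So this identity holds modulo $\sum_at_a-1$, and the error is $1/D$.

For the second bound, suppose $(W_l',v_l')$ is an estimator of degree $D'$ and error $\eps'$. Take the family in Lemma~\ref{lem:partial}, put $F=1-\sum_iW_i$, and add the pairs $(FW_l',v_l')$. By (F1), the result is an estimator of degree $D'+370\nu$ and error $C_1k/\nu^2+\eps'/8$.

Start from the single pair $(1,0)$, which has degree $0$ and error $1$ by (F5). Apply the construction with $\nu=\nu_0,2\nu_0,4\nu_0,\ldots$ in turn. By induction, after the stage with parameter $\nu$, the degree is at most $740\nu$ and the error is at most $(2C_1+\nu_0^2)k/\nu^2$. Stop at the last stage with $740\nu\le D$. If $D<740\nu_0$, the initial estimator suffices.
\end{proof}

\subsection{Step 3: Decomposing a feasible measure}

\begin{proposition}\label{prop:decomp}
Let $\bP\in\Pi_r$ and $1\le s<r$. Let $\phi$ be dominated, with values in a space of dimension $1\le k\le\infty$. Then the marginal of $\bP$ on $\cX^{2(r-s)}$ is a finite convex combination $\sum_i\lambda_i\bP_i$ of measures $\bP_i\in\Pi_{r-s}$ with
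\[
\sum_i\lambda_i\Var_{\bP_i}(\phi)\le C\,\|\phi\|_*^2\,\min\{1/s,\,k/s^2\}.
\]
\end{proposition}

\begin{proof}
If $\|\phi\|_*=0$, then $\Var_\bP(\phi)=0$ and there is nothing to prove. Otherwise, rescale so that $\|\phi\|_*=1/2$. Choose $H(\bx)=\sum_jb_j(\bx^{(j)})$ with $b_j>0$, $|\phi|\le H$ and $\sum_j\int b_j\,d\mu_j=1$. Let $\eps$ be the error bound in Theorem~\ref{thm:estimator} for $D=2s$.

The map $\phi/H$ is a pointwise limit of simple functions with values in the unit ball. By \eqref{eq:integrable} and dominated convergence, there are a finite Borel partition $(B_a)$ of $\cX$ and vectors $\xi_a$ in the unit ball such that
\[
[\phi-\widetilde\phi]_\bP^2\le\eps,\qquad\text{where}\quad\widetilde\phi=\sum_a\xi_ah_a,\quad h_a=H\mathbf 1_{B_a}.
\]
The functions $h_a$ satisfy \eqref{eq:h}. The vectors $\xi_a$ lie in a space of finite dimension at most $k$. Let $(W_i,v_i)$ be an estimator of degree $2s$ and error $\eps$ for these vectors.

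By Lemma~\ref{lem:reweight}, $\bP^{W_i}=\lambda_i\bP_i$ with $\lambda_i=\cL(W_i)\ge0$ and $\bP_i\in\Pi_{r-s}$. Since $\sum_iW_i=1$, these measures sum to the marginal of $\bP$. By the definition of $\cL$, we have $\lambda_i[\widetilde\phi-v_i]_{\bP_i}^2=\cL(W_i|u-v_i|^2)$. Hence
\[
\sum_i\lambda_i\Var_{\bP_i}(\phi)\le\sum_i\lambda_i[\phi-v_i]^2_{\bP_i}\le2[\phi-\widetilde\phi]_\bP^2+2\,\cL\Bigl(\sum_iW_i|u-v_i|^2\Bigr)\le4\eps .
\]
The last inequality holds because $\cL$ is nonnegative on $\cT_{2s+2}\subseteq\cT_{2r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bP\in\Pi_r$. If $r=1$, use \eqref{eq:round} and $\Var_\bP(\phi)\le\|\phi\|_*^2$. If $r\ge2$, apply Proposition~\ref{prop:decomp} with $s=r-1$. Averaging \eqref{eq:round} over the measures $\bP_i\in\Pi_1$ gives
\[
\ropt\le\sum_i\lambda_i\,c(\pi_{\bP_i}\otimes\pi_{\bP_i})\le c(\bP)+C\|\phi\|_*^2\min\{1/r,\,k/r^2\}.
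\]
Now take the infimum over $\bP$.
\end{proof}

\subsection{Extension to smooth costs}

\begin{lemma}\label{lem:john}
A bounded symmetric Borel kernel $\Delta$ of rank at most $k$ has the form \eqref{eq:split} with $c_0=0$, where $\psi$ and $\phi$ take values in $\RR^k$ and $|\psi|^2,|\phi|^2\le\sqrt k\,\|\Delta\|_\infty$.
\end{lemma}

\begin{proof}
By John's theorem \cite{John}, the span of the functions $\Delta(\cdot,\bx')$ carries a Euclidean norm with $\|f\|_\infty\le|f|\le\sqrt k\|f\|_\infty$. Evaluation at $\bx$ is represented by a vector of norm at most $1$. After rescaling, we get $\Delta(\bx,\bx')=\langle a(\bx),b(\bx')\rangle$ with $|a|^2,|b|^2\le\sqrt k\|\Delta\|_\infty$. Since $\Delta$ is symmetric, we can take $\psi=(a+b)/2$ and $\phi=(a-b)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Constants may depend on $n$ and $\alpha$. We may assume $\|c\|_{C^\alpha}=1$, and also $r\ge16$, since the error is at most $2\|c\|_\infty$.

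By Jackson's theorem \cite{Tim}, there are polynomials $q_j$ of degree at most $2^j$ with $\|c-q_j\|_\infty\le C2^{-j\alpha}$. We may take them symmetric. Put $q_{-1}=0$. The kernel $q_j-q_{j-1}$ has rank at most $k_j\le C2^{jn}$. Lemma~\ref{lem:john} represents it by maps $\psi_j,\phi_j$ with $|\psi_j|^2,|\phi_j|^2\le C2^{j(n/2-\alpha)}$. These bounds are summable, so \eqref{eq:split} holds with $\psi=\bigoplus_j\psi_j$ and $\phi=\bigoplus_j\phi_j$.

Put
\[
J=\Bigl\lfloor\frac{\log_2r}n\Bigr\rfloor,\qquad\beta_j=2^{j(n/2-\alpha/3)},\qquad B=\sum_{j=0}^J\beta_j,\qquad s_j=\Bigl\lceil\frac{r\beta_j}{4B}\Bigr\rceil .
\]
Starting from $\bP\in\Pi_r$, apply Proposition~\ref{prop:decomp} successively to $\phi_0,\ldots,\phi_J$ with parameters $s_0,\ldots,s_J$. Then apply it to $\bigoplus_{j>J}\phi_j$ with parameter $\lceil r/4\rceil$. At each stage, apply it to every component produced so far. The parameters sum to at most $r/2+J+2<r$.

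By concavity, later stages do not increase the average variances obtained earlier. Since $k_j\|\phi_j\|_*^2\le C\beta_j^3$, averaging \eqref{eq:round} over the final components gives
\[
\ropt-c(\bP)\le C\sum_{j=0}^J\frac{\beta_j^3}{s_j^2}+\frac{C\,2^{J(n/2-\alpha)}}r\le\frac{CB^3}{r^2}+Cr^{-1/2-\alpha/n}.
\]
In the three cases of the theorem, $B^3$ is $O(r^{3/2-\alpha/n})$, $O(\log^3r)$ and $O(1)$, respectively.
\end{proof}

\section{Lower bounds}

In this section $m=2$. The examples extend to larger $m$ by adding one-point marginals. Both constructions average tensor powers of signed couplings.

\begin{lemma}\label{lem:signed}
Let $\theta\mapsto\pi_\theta$ be an affine map from a Euclidean space to the finite signed measures on a countable subset of $\cX$, such that each $\pi_\theta$ has marginals $\mu_1,\mu_2$. Let $\Lambda$ be a compactly supported probability measure with
\[
\int\sigma(\theta)^2\,\pi_\theta(\{\bx_1\})\cdots\pi_\theta(\{\bx_e\})\,d\Lambda(\theta)\ge0
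\]
for all points $\bx_i$ and all polynomials $\sigma$ such that $2\deg\sigma+e\le2r$. Then $\bP=\int\pi_\theta^{\otimes2r}d\Lambda$ belongs to $\Pi_r$.
\end{lemma}

\begin{proof}
The case $e=2r$ shows that $\bP\ge0$. Each $\pi_\theta^{\otimes2r}$ has mass one and satisfies the linear identities expressing (Sym) and (Mar). For (PSD), take $\sigma(\theta)=\pi_\theta^{\otimes(r-t)}(f)$ and $e=2t$, multiply by $g(\bx_1,\ldots,\bx_{2t})$, and sum over the points.
\end{proof}

\subsection{Optimality in the rank and the level}

\begin{theorem}\label{thm:lowerk}
There is an absolute $\kappa>0$ with the following property. For all integers $k\ge2$ and $r\ge1$, some instance with finitely supported marginals satisfies Assumption~\ref{ass:split} with $\phi:\cX\to\RR^k$ and $|\phi|\le1$, and has
\[
\ropt-\rho^{(r)}\ge\kappa\min\{1/r,\,k/r^2\}.
\]
\end{theorem}

\begin{proof}
Let $h=\min\{\lfloor k/2\rfloor,r\}$. Let $\mathbb T\subset\RR^{2h}$ be the product of $h$ unit circles, with uniform probability measure $du$.

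[Polynomials cannot concentrate]: We claim that, for $\eps=\kappa h^3/r^2$ with $\kappa$ small,
\begin{equation}\label{eq:spread}
\int_{\mathbb T}W(u)\bigl(|u-v|^2-\eps\bigr)\,du\ge0
\end{equation}
for every $v$ and every polynomial $W$ of degree at most $2r$ that is nonnegative on $\mathbb T$. Such a $W$ has at most $2^h\binom{2r+h}h\le(6er/h)^h$ nonzero Fourier coefficients, each of modulus at most $\int W$. So $W\le(6er/h)^h\int W$. In angular coordinates, the set $\{u\in\mathbb T:|u-v|^2\le2\eps\}$ lies in a ball of radius $C\sqrt\eps$. Its measure is therefore at most $(C\eps/h)^{h/2}$. For small $\kappa$, this set carries at most half of $\int W$, which proves \eqref{eq:spread}.

[The measure $\Lambda$]: Let $\cV\ni0$ be a finite set with $\min_{v\in\cV}|u-v|^2\le\eps/4$ for all $u\in[-1,1]^{2h}$. Put $\ell_v(u,\tau)=\tau-2\langle u,v\rangle+|v|^2$. For large $M$, let $\Lambda$ be the normalization of the measure
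\begin{equation}\label{eq:twoparts}
p\longmapsto\int_{\mathbb T}p(u,h-\eps)\,du+M^{-3/2}\int_{\mathbb T}\int_1^2p(u,Ms)\,ds\,du .
\end{equation}
We claim that $\int p\,d\Lambda\ge0$ whenever $p$ has degree at most $2r$ and is a square $\sigma^2$ times a product of factors of the forms
\[
1\pm u_i,\qquad\ell_v,\qquad1-\ell_v/(4M)\qquad(v\in\cV).
\]
For large $M$, factors of the last form lie in $[1/4,2]$ on both parts of the support, and $\ell_v\ge M/2$ on the second part. So the second term of \eqref{eq:twoparts} is nonnegative. On the first part, $\ell_v=|u-v|^2-\eps$. If $p$ has at most one factor of the form $\ell_v$, the first term is nonnegative too, trivially or by \eqref{eq:spread}.

Suppose $p$ has at least two such factors. Let $Q(u)$ be the product of its factors $1\pm u_i$, and put $I=\int_{\mathbb T}Q(u)\,\sigma(u,h-\eps)^2du$. The first term is at least $-C'I$. Polynomials $q$ of degree at most $r$ satisfy $\max_{[-1,1]}q^2\le C_r\int_1^2q^2$. Applying this to $q(s)=\sigma(u,Ms)$ shows that the second term is at least $M^{1/2}I/C'$. Here $C'$ depends on neither $M$ nor $p$, so the claim holds for large $M$. We also take $M$ so large that
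\begin{equation}\label{eq:pseudo}
\int(\tau-|u|^2)\,d\Lambda\le-3\eps/4 .
\end{equation}

[The instance]: Let $\cX_1$ be the disjoint union of $\{*\}$, $[2h]$ and $\cV$. Give the points of these three sets the masses $1/2$, $1/(8h)$ and $1/(4|\cV|)$, respectively. Let $\mu_2$ be uniform on $\{\pm1\}$. The couplings are
\[
\pi(i,\pm1)=\mu_1(i)\,\frac{1\pm t_i}2,
\]
where the $t_i\in[-1,1]$ are arbitrary for $i\ne*$, and $1\pm t_*=2\sum_{i\ne*}\mu_1(i)(1\mp t_i)$. Write $u=(t_i)_{i\in[2h]}$ and $\tau_v=2M(1+t_v)$ for $v\in\cV$. Consider the objective
\[
\frac1{(8h)^2}\Bigl[\tau_0+K\sum_{v\in\cV}\bigl(\tau_v-\ell_v(u,\tau_0)\bigr)^2-|u|^2\Bigr].
\]
Every affine function of $\pi$ has the form $\pi(f)$. So this objective comes from a cost of the form \eqref{eq:split}, with $\phi(i,\pm1)=\pm e_i$ for $i\in[2h]$ and $\phi=0$ elsewhere.

If a coupling makes the sum of squares vanish, then $\ell_v(u,\tau_0)\ge0$ for all $v\in\cV$, and so $\tau_0-|u|^2\ge-\eps/4$. By compactness, for large $K$ the bracket is at least $-\eps/2$ on all couplings. On the other hand, setting $\tau_v=\ell_v(u,\tau)$ defines an affine family $\pi_{u,\tau}$ to which Lemma~\ref{lem:signed} applies. On this family the bracket equals $\tau-|u|^2$. By \eqref{eq:pseudo},
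\[
\ropt-\rho^{(r)}\ge\frac{\eps}{256h^2}=\frac{\kappa h}{256r^2}.
\]
Since $h\ge\frac13\min\{k,r\}$, the theorem follows.
\end{proof}

\subsection{Optimality for the Gromov--Wasserstein problem}

The instances above depend on $r$ and have large linear and convex parts. The next result shows that the exponent $2$ remains optimal for fixed instances with the cost \eqref{eq:gw}.

\begin{theorem}\label{thm:lowergw}
For every $\delta>0$ there are a dimension $p$, compactly supported probability measures $\mu_1,\mu_2$ on $\RR^p$, and $\kappa>0$ such that, for the cost \eqref{eq:gw},
\[
\ropt-\rho^{(r)}\ge\kappa\,r^{-2-\delta}\qquad\text{for all }r\ge1 .
\]
\end{theorem}

The proof has three parts. We first show that certificates built from the tangent lines of a parabola cannot detect its curvature below the scale $1/r$. We then build a transportation problem that imitates such a parabola. Finally, we realize that problem as a Gromov--Wasserstein instance. The use of polynomial inequalities in the first part is in the spirit of Stengle \cite{Ste}.

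\medskip
{\bf A parabola.} In this subsection, put $\ell_v(w,\tau)=\tau-vw+v^2$ for real $v$ with $|v|\le1/2$. Call the functions $\ell_v$, $1-\ell_v$ and $1\pm w$ \emph{generators}.

\begin{lemma}\label{lem:parabola}
For $r\ge1$ and $0<\beta\le1$, there is a compactly supported probability measure $\Lambda$ on $\RR\times\RR_+$ such that
\[
\int w^2\,d\Lambda\ge\frac{\kappa\beta^2}{r^2},\qquad\int\tau\,d\Lambda\le\beta\int w^2\,d\Lambda,
\]
and $\int f\,d\Lambda\ge0$ whenever $f$ has degree at most $2r$ and is a square times a product of generators.
\end{lemma}

\begin{proof}
Let $K=\{w^2\le\tau\le1/16\}$. On $K$, all generators are nonnegative and $\ell_v\ge\frac34\tau$.

Let $f$ be any polynomial of degree at most $2r$, and write $\|f\|_K=\max_K|f|$. The polynomial $\widetilde f(w,y)=f(w,w^2+y^2)$ has degree at most $4r$ and is bounded by $\|f\|_K$ on $[-1/6,1/6]^2$. Apply Bernstein's growth inequality in each variable, and then Schwarz's lemma. With $C_0=2e^{48}$, this gives
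\begin{equation}\label{eq:schwarz}
|\widetilde f(w,y)-f(0,0)|\le C_0r\max\{|w|,|y|\}\,\|f\|_K\qquad\text{for complex }|w|,|y|\le1/r .
\end{equation}
Put $\tau_0=(4C_0r)^{-2}$ and $K'=K\cap\{\tau\ge\tau_0\}$. By \eqref{eq:schwarz}, the values of $f$ on $K\setminus K'$ differ from $f(0,\tau_0)$ by at most $\|f\|_K/2$. Hence $\|f\|_K\le2\|f\|_{K'}$.

Let $\vartheta=\beta/(16C_0r)$. Since $f(\pm\vartheta,0)=\widetilde f(\pm\vartheta,\ii\vartheta)$, the two functionals $f\mapsto f(\pm\vartheta,0)-f(0,0)$ are bounded by $\frac\beta8\|f\|_{K'}$. By the Hahn--Banach and Riesz theorems, they are represented by signed measures on $K'$ of total variation at most $\beta/8$. So there is a probability measure $\Gamma$ on $K'$ with
\begin{equation}\label{eq:HB}
|f(\pm\vartheta,0)-f(0,0)|\le\frac\beta4\int|f|\,d\Gamma\qquad(\deg f\le2r).
\end{equation}

Let $\Lambda$ be the normalization of
\[
\tfrac12\bigl(\delta_{(\vartheta,0)}+\delta_{(-\vartheta,0)}\bigr)+\beta\vartheta^2\,\tau^{-1}\Gamma .
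\]
Before normalization, the mass is at most $2$, the integral of $w^2$ is at least $\vartheta^2$, and the integral of $\tau$ is $\beta\vartheta^2$. This gives the two moment bounds.

Now let $f$ be a square times a product of generators. If all its factors of the form $\ell_v$ have $|v|\ge\vartheta$, then $f\ge0$ on the support of $\Lambda$. Otherwise $f=\ell_vq$, with $|v|<\vartheta$ and $q\ge0$ on $K$. The two numbers $\ell_v(\pm\vartheta,0)$ have mean $v^2$ and modulus at most $2\vartheta^2$. By \eqref{eq:HB}, the two atoms contribute at least
\[
v^2q(0,0)-\tfrac12\beta\vartheta^2\int q\,d\Gamma
\]
to the unnormalized integral of $f$. The rest of the measure contributes at least $\frac34\beta\vartheta^2\int q\,d\Gamma$. The sum is nonnegative.
\end{proof}

{\bf A transportation problem.} Fix an integer $d>126\max\{1,1/\delta\}$. From now on, constants may depend on $d$. We define two measures on countable sets, whose points we call \emph{rows} and \emph{columns}, together with a coupling $\pi_0$. They are disjoint unions of blocks $b=1,2,\ldots$

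In block $b$, put $J=db$ and $N=2^J$. The columns are the residues $i$ modulo $N$. Partition the residues into the sets
\[
S_j=\{i:\ i\equiv2^j \bmod 2^{j+1}\}\quad(0\le j<J),\qquad S_J=\{0\}.
\]
Put $s_j=|S_j|/N$. Put $\theta_j=s_j$ for $j\le J-2$, and $\theta_{J-1}=\theta_J=0$.

For each $i\in S_j$ there are two rows of mass $1/|S_j|$, one \emph{tolled} and one \emph{free}. Each of them has one of the columns $i-1,i$ as its \emph{home} column and the other as its \emph{away} column. For even $j$, the away column is $i$ for the tolled row and $i-1$ for the free row. For odd $j$, these are interchanged.

Under $\pi_0$, a tolled row sends all its mass home. A free row sends $\theta_j/N$ away and the rest home. This defines the masses of the columns. Finally, multiply all masses in block $b$ by $\lambda_b=\lambda\,32^{-b}$, where $\lambda$ makes the total mass equal to one.

Identify the columns of block $b$, in any order, with the points
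\[
\zeta=2^{-b}(1,l)\in[0,1]^{d+1},\qquad l\in\{0,\ldots,2^b-1\}^d .
\]
Each of them is at distance at least $2^{-b-1}$ from every other column of any block. For a row $e$ of block $b$, with home column $\zeta_e$ and away column $\zeta_e'$, define
\[
g(e,\zeta)=|\zeta-\zeta_e|^2\bigl(|\zeta-\zeta_e'|^2+\mathbf 1_{\{e\text{ tolled}\}}\bigr),\qquad
g'(e,\zeta)=\pm4^{-b}\frac{|\zeta-\zeta_e|^2}{|\zeta_e'-\zeta_e|^2}.
\]
For a row attached to $i$, the sign is $+$ if its away column is $i$, and $-$ otherwise. Note that $g\ge0$ and $\pi_0(g)=0$.

\begin{lemma}\label{lem:growth}
Every coupling $\pi$ of the rows and columns satisfies $\|\pi-\pi_0\|_1^2\le C\,\pi(g)$.
\end{lemma}

\begin{proof}
Fix a block $b$, and measure mass in units of $\lambda_b$. Let $a_i$ and $a_i'$ be the masses that the tolled and free rows attached to $i$ send to their away columns. Let $T$ be the total \emph{stray} mass, which rows of the block send to columns that are neither home nor away. Put
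\begin{equation}\label{eq:flow}
f_i=(-1)^j\bigl(a_i-a_i'+\theta_j/N\bigr)\quad(i\in S_j),\qquad E_b=\sum_ia_i+2T .
\end{equation}
Thus $f_i$ is the net flow from column $i-1$ to column $i$, relative to $\pi_0$. The rows and the columns of the block have the same total mass, so its columns also receive stray mass $T$ in total. The column constraints therefore give
\[
\sum_i|f_i-f_{i+1}|\le2T .
\]

Fix a parity $\epsilon\in\{0,1\}$, and put $y_i=((-1)^\epsilon f_i)_+$ and $Y=\sum_iy_i$. Let $j$ have parity $\epsilon$. The points of $S_j$ cut the cycle into windows of length $1/s_j$. The value of $y$ at the start of a window differs from its mean over the window by at most its variation there. Summing over the windows gives $\sum_{i\in S_j}y_i\ge s_jY-2T$. Also $y_i\le a_i+\theta_j/N$ for $i\in S_j$. Hence
\[
s_j(Y-\theta_j)\le E_b .
\]
Choose the least $j$ of parity $\epsilon$ with $\theta_j\le Y/2$. It exists because $\theta_{J-1}=\theta_J=0$. If $j\le1$, then $s_j\ge1/4$. Otherwise $s_j\ge\theta_{j-2}/4>Y/8$. In both cases, $Y\le8E_b+4\sqrt{E_b}$.

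Let $D_b$ be the total variation of $\pi-\pi_0$ on the rows of the block, in the same units. Using both parities,
\[
D_b\le4\sum_ia_i+2\sum_i|f_i|+2T\le36E_b+16\sqrt{E_b}.
\]
Since $E_b\le4(J+1)$, we get $D_b^2\le CbE_b$. The separation of the columns gives $\pi(g)\ge\frac1{32}\sum_b16^{-b}\lambda_bE_b$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_b\lambda_bD_b\Bigr)^2\le\Bigl(\sum_bb\,16^b\lambda_b\Bigr)\Bigl(\sum_b16^{-b}\lambda_b\frac{D_b^2}b\Bigr)\le C\,\pi(g).\qedhere
\]
\end{proof}

Let $Z(\zeta)$ be the vector of monomials of degree at most $4$. There are bounded vectors $G(e)$ and $G'(e)$ with $g=-\langle G(e),Z(\zeta)\rangle$ and $g'=\langle G'(e),Z(\zeta)\rangle$. Embed the rows and columns in a common space $\RR^p$ by
\[
\by=\bigl(G(e),\,G'(e),\,*,\,*,\,0\bigr),\qquad\bz=\bigl(Z(\zeta),\,0,\,0,\,0,\,*\bigr).
\]
The bounded scalars $*$ are chosen so that distinct rows have distinct images, and so that $|\by|$ and $|\bz|$ are constant. Put $A(\pi)=\pi(\by\bz^\top)$ and $A_0=A(\pi_0)$. Then $\operatorname{tr}A(\pi)=-\pi(g)$, and $\pi(g')$ is a fixed linear function of $A(\pi)$. For $\eta>0$, define
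\[
F_\eta(\pi)=\pi(g)-\eta\,|A(\pi)-A_0|^2 .
\]
By Lemma~\ref{lem:growth}, for all sufficiently small $\eta$ the minimum of $F_\eta$ over couplings is $F_\eta(\pi_0)=0$.

\begin{lemma}\label{lem:gap}
Fix $\eta>0$. For all sufficiently large $r$, there are an affine family $\pi_{w,\tau}$ of signed couplings and a measure $\Lambda$, satisfying the hypotheses of Lemma~\ref{lem:signed}, such that
\[
\int F_\eta(\pi_{w,\tau})\,d\Lambda\le-\kappa\,r^{-2-\delta}.
\]
Here $\kappa>0$ does not depend on $r$.
\end{lemma}

\begin{proof}
Constants may depend on $d$ and $\eta$. Let $b=\lceil(3/d)\log_2r\rceil$. Outside block $b$, let $\pi_{w,\tau}=\pi_0$. In block $b$, use no stray mass, and for $i\in S_j$ prescribe the away masses, in units of $\lambda_b$, by
\[
(a_i,a_i')=
\begin{cases}
\bigl(\ell_0,\ \ell_{(-1)^js_j}\bigr)/|S_j|,&j\le J-2,\\[2pt]
\bigl(1,\ 1-(-1)^jw\bigr)/N,&j\ge J-1.
\end{cases}
\]
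The remaining mass of each row goes home. Substituting in \eqref{eq:flow} gives $f_i=w/N$ for every $i$, so the marginals are correct. Each entry of $\pi_{w,\tau}$ is a nonnegative combination of $1$ and generators. Hence any measure $\Lambda$ from Lemma~\ref{lem:parabola} satisfies the hypotheses of Lemma~\ref{lem:signed}.

For $\tau\ge0$,
\[
\pi_{w,\tau}(g)\le C\lambda_b\bigl((J-1)\tau+2/N\bigr)\le C(\tau+r^{-3}).
\]
Also $(\pi_{w,\tau}-\pi_0)(g')=\lambda_b4^{-b}\sum_if_i=\lambda\,2^{-7b}w$. It follows that $|A(\pi_{w,\tau})-A_0|^2\ge\kappa\,2^{-14b}w^2$, and
\[
\int F_\eta(\pi_{w,\tau})\,d\Lambda\le Cr^{-3}+\bigl(C\beta-\kappa\,2^{-14b}\bigr)\int w^2\,d\Lambda .
\]
Take $\beta$ to be a small constant times $2^{-14b}$. The right side is then at most
\[
Cr^{-3}-\kappa\,2^{-42b}r^{-2}\le Cr^{-3}-\kappa\,2^{-42}\,r^{-2-126/d}.
\]
The lemma follows because $126/d<\min\{1,\delta\}$.
\end{proof}

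\begin{proof}[Proof of Theorem~\ref{thm:lowergw}]
We shrink the rows and columns towards the origin and add atoms that fix a coordinate frame. For $l\in[p]$, let $o_l=2^{l/2}e_l$, so that $\sum_l2^{-l}o_lo_l^\top=I$. Put $o_0=0$ and $\gamma=2^{-p}$. For small $\eps>0$, let $M=I-\gamma\eps^2A_0^\top$.

The measure $\mu_1$ has mass $2^{-l}$ at $o_l$, for $l\in[p]$. Its remaining mass $\gamma$ is spread over the points $\eps\by$ according to the row measure. Likewise, $\mu_2$ has mass $2^{-l}$ at $Mo_l$, and mass $\gamma$ spread over the points $\eps\bz$ according to the column measure. Both measures have compact support. Give $o_l$ and $Mo_l$ the label $l$, and give the points $\eps\by$ and $\eps\bz$ the label $0$.

[It suffices to match equal labels]: As $\eps\to0$, the cost \eqref{eq:gw} differs uniformly by $O(\eps)$ from the following function of the labels:
\[
\bar c\bigl((l,l'),(q,q')\bigr)=\bigl(|o_l-o_q|^2-|o_{l'}-o_{q'}|^2\bigr)^2 .
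\]
Distinct two-element sets of labels have distinct positive integer squared distances. Hence $\bar c\ge1$ whenever $l\ne l'$ and $q\notin\{l,l'\}$. If a coupling $\pi$ puts mass $T$ on pairs with unequal labels, it follows that $\bar c(\pi\otimes\pi)\ge\gamma T$.

Each label has the same mass in both marginals. Rematching the mass $T$ within labels therefore gives a coupling $\pi'$ with $\|\pi-\pi'\|_1\le2T$ and $\bar c(\pi'\otimes\pi')=0$. For small $\eps$,
\[
c(\pi\otimes\pi)-c(\pi'\otimes\pi')\ge\gamma T-4T\|c-\bar c\|_\infty\ge0 .
\]
So $\ropt$ is the infimum over couplings that match equal labels.

[The objective on these couplings]: Such a coupling has the form
\[
\widehat\pi=\sum_{l=1}^p2^{-l}\delta_{(o_l,Mo_l)}+\gamma\,(\eps\by,\eps\bz)_\#\pi,
\]
where $\pi$ couples the rows and columns. The following computation also holds for signed $\pi$ with the same marginals. In \eqref{eq:gw}, only the cross term $-2|\by-\by'|^2|\bz-\bz'|^2$ has an integral that depends on the coupling. Since the rows and the columns have constant norms, we obtain
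\begin{align*}
c(\widehat\pi\otimes\widehat\pi)
&=\mathrm{const}-16\gamma\eps^2\sum_l2^{-l}\pi\bigl(\langle\by,o_l\rangle\langle\bz,Mo_l\rangle\bigr)-8\gamma^2\eps^4|A(\pi)|^2\\
&=\mathrm{const}-16\gamma\eps^2\langle M^\top,A(\pi)\rangle-8\gamma^2\eps^4|A(\pi)|^2\\
&=\mathrm{const}'+16\gamma\eps^2F_\eta(\pi),\qquad\text{where }\eta=\gamma\eps^2/2 .
\end{align*}
Fix $\eps$ small enough for the previous step, and so that $F_\eta$ has minimum zero over couplings. Then $\mathrm{const}'=\ropt$.

Lemma~\ref{lem:signed} applies to the family $\widehat\pi_{w,\tau}$ obtained from Lemma~\ref{lem:gap}, because the added entries are positive constants. Thus $\ropt-\rho^{(r)}\ge\kappa r^{-2-\delta}$ for all large $r$. The error is nonincreasing in $r$, so the bound holds for every $r\ge1$ after decreasing $\kappa$.
\end{proof}

\end{document}
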